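# How the Loss Governs the Stability of $L_1$ Variable Selection in Classification of High-dimensional Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many of the variables selected by an $L_1$-regularized classifier change when $m$ of the $n$ observations are deleted. The data follow a mixture of two Gaussians with bounded mean and a common, well-conditioned covariance. The dimension $p$ is proportional to $n$, the penalty level is of order one, and $m/n$ is at most a small constant. We prove that the expected number of changes has exact order $p\rho$, where
$$\rho\int\min\{V'(u+\rho)-V'(u),\,\rho\}\,du=m/n .$$
The law holds uniformly over convex decreasing losses $V$ with extreme slopes $-1$ and $0$ that satisfy a quantitative calibration condition and whose curvature is either bounded or compactly supported. In the second case no smoothness is needed away from the origin. Deleting one observation changes order $n^{1/2}$ variables for logistic regression and order $n^{2/3}$ for the support vector machine. These are the two extremes, and every exponent between them occurs. De-biasing does not remove the sensitivity.

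***Keywords—*** De-biased estimator; $L_1$-regularization; Stability; Support vector machine; Variable selection.

## 1 Introduction

In many applications of classification, the list of selected variables matters as much as the prediction. Such a list is credible only if it survives small changes of the sample. When the number of variables is comparable to the number of observations, many coefficients lie close to the threshold of selection, and a single observation can move many of them across it.

This paper concerns classifiers that minimize a convex loss plus an $L_1$ penalty. They include penalized logistic regression (PLR) and the 1-norm support vector machine (SVM) of Bradley and Mangasarian (1998) and Zhu et al. (2003). Huang and Zeng (2024) studied this family under a Gaussian mixture with general covariance. Using the replica method, they derived a system of equations that covers all these losses and built a de-biased estimator for variable selection. They tested it on PLR and named the SVM as the next case. Their framework treats the two losses alike, so it is natural to ask whether the selected variables are equally reproducible.

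The asymptotic theory of one fitted classifier is well developed; see Mai and Liao (2019), Mignacco et al. (2020), Loureiro et al. (2021) and Liang and Sur (2022). It does not resolve the difference between fits on nearly identical samples. Bousquet and Elisseeff (2002) bound this difference under strong convexity, while Xu et al. (2012) show that sparse methods are unstable in the worst case. The closest result known to us is that of Auddy et al. (2023). For elastic-net regression in proportional dimension, they prove that deleting one observation changes a sublinear number of active variables. Their simulations suggest an exponent near $1/2$. In physics, Franz and Parisi (2016) found by the replica method that random linear programs are marginally stable, and Franz et al. (2019) studied related criticality for the hinge loss.

We give matching upper and lower bounds, without logarithmic factors, from one deleted observation up to a small fraction of the sample. For the losses specified in Section 2, the order is determined by one explicit function of the loss. The mean, the covariance and the penalty level affect only the constants.

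The proof does not use the replica method. We compute the exact law of the solution for polygonal losses by a change of variables of Kac–Rice type; Maillard et al. (2020) and Asgari et al. (2025) use such formulas for smooth risks. We then apply Gordon's inequality conditionally on the solution. Gaussian comparison after conditioning appears in Celentano (2024). The last step leaves out one variable, as in El Karoui et al. (2013).

Section 2 states the results. Section 3 explains how to evaluate the rate, and Section 4 gives examples. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Sensitivity of penalized classification

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $y_i\in\{1,-1\}$ and $x_i\mid y_i\sim N(y_i\mu,\Sigma)$. Let $A$ be the $n\times p$ matrix with rows $a_i=y_ix_i/\sqrt p$. These rows are independent $N(\mu/\sqrt p,\Sigma/p)$ vectors. The classifier is
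$$\hat w=\arg\min_w F(w),\qquad F(w)=\sum_{i=1}^nV(a_i^Tw)+\lambda\|w\|_1, \tag{1}$$
and $\hat S=\{j:\hat w_j\ne0\}$ is the selected set. The weights $\hat\psi\in\mathbb R^n$ of the observations are defined by the optimality conditions
$$\hat\psi_i\in-\partial V(a_i^T\hat w),\qquad A^T\hat\psi\in\lambda\,\partial\|\hat w\|_1 . \tag{2}$$

A convex loss that vanishes at $+\infty$ and has slope $-1$ at $-\infty$ is a mixture of hinge losses:
$$V(u)=\int(t-u)_+\,\nu(dt),$$
where $\nu=V''$ is a probability measure. For the SVM, $\nu$ is the point mass at $1$. For PLR it is the logistic distribution. Fix $K\ge1$ and assume the following.

- **(A1)** The ratio $n/p$, the penalty level $\lambda$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\mu\|\le K$.
- **(A2)** $\int|t|\,\nu(dt)\le K$, $\ \nu(0,\infty)\ge1/K$, and $\nu[-t,t]\le Kt$ for all $t>0$.
- **(A3)** Either (i) $\nu$ is supported in $[-K,K]$, or (ii) $\nu$ has a density bounded by $K$.

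The last two parts of (A2) quantify the usual calibration condition that $V'(0)$ exists and is negative. Define
$$\Gamma(t)=t\int_{\mathbb R}\min\{\nu(u,u+t],\,t\}\,du,\qquad 0\le t\le1 . \tag{3}$$
This function increases continuously from $0$ to $1$.

Fix a set $D$ of $m$ observations. The subscript $-D$ marks the fit without them, at the same $\lambda$. Deleted observations receive weight zero.

**Proposition 1.** *Assume (A1)–(A3), and let $\rho$ solve $\Gamma(\rho)=m/n$. There are positive constants $n_0,c_0,c,C$, depending only on $K$, such that for $n\ge n_0$ and $1\le m\le c_0n$,*
$$c\,p\rho\le\mathbb E\,|\hat S\,\triangle\,\hat S_{-D}|\le C\,p\rho, \tag{4}$$
$$c\,n\rho^2\le\mathbb E\,\|\hat\psi-\hat\psi_{-D}\|^2\le C\,n\rho^2 . \tag{5}$$

The proof also shows that $|\hat S|$ has order $p$ with high probability. Thus $\rho$ is the order of the fraction of the selected set that changes. Since the constants depend only on $K$, the loss may vary with $n$.

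The de-biased estimator of Huang and Zeng (2024) is $\bar w=\hat w+\zeta^{-1}\Sigma^{-1}A^T\hat\psi$, where $\zeta>0$ is a constant. At a kink we read $-V'$ as the weight in (2). Define $\bar w_{-D}$ with the same $\zeta$.

**Corollary 1.** *Under the conditions of Proposition 1, the expected number of $j$ with $|\bar w_j-\bar w_{-D,j}|\ge c\rho/\zeta$ is at least $cp$.*

The next statement identifies the extremes.

**Corollary 2.** *Under the conditions of Proposition 1,*
$$c\sqrt{nm}\le\mathbb E\,|\hat S\,\triangle\,\hat S_{-D}|\le C\,n^{2/3}m^{1/3}.$$
*For a fixed loss, the order is $\sqrt{nm}$ if $\nu$ has a nonzero absolutely continuous part. If $\nu$ is singular, the ratio to $\sqrt{nm}$ tends to infinity as $m/n\to0$.*

## 3 Implementation

Computing $\rho$ requires only the integral (3) and a bisection. It is useful to separate the two arguments of that integral.

Let $U(\psi)$ be the $(1-\psi)$-quantile of $\nu$, with $U(\psi)=-\infty$ for $\psi>1$. This is the margin that corresponds to weight $\psi$. For $a,b>0$ put
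$$N(a,b)=\int_{\mathbb R}\min\{\nu(u,u+a],b\}\,du=\int_0^1\min\{U(\psi)-U(\psi+b),a\}\,d\psi . \tag{6}$$
Both integrals equal the area of
$$\{(u,\psi):\ \nu(u+a,\infty)\le\psi<\nu(u,\infty)\le\psi+b\}.$$
The function $N$ is nondecreasing and subadditive in each argument, and $\Gamma(t)=tN(t,t)$. Since $\int\nu(u,u+a]\,du=a$, we have $ab\le N(a,b)\le a$ for $b\le1$. Hence
$$t^3\le\Gamma(t)\le t^2,\qquad (m/n)^{1/2}\le\rho\le(m/n)^{1/3}. \tag{7}$$

The equation $n\Gamma(\rho)=m$ has an informal interpretation. Deletion supplies a budget of order $m$. Each remaining observation spends the product of the changes in its margin and its weight. It spends nothing while it stays on a linear piece or inside a kink. Its average cost at displacement $t$ has order $\Gamma(t)$, so losses with concentrated curvature allow larger displacements.

## 4 Examples

The following orders come from (3) and Proposition 1. They are uniform in $h\in(0,1/2]$ and $k\ge1$, and $d\in(0,1)$ is fixed.

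| Loss | Measure $\nu$ | Order of $\Gamma(t)$ | Expected number of changes |
|---|---|---|---|
| PLR, distance-weighted discrimination | bounded density | $t^2$ | $\sqrt{nm}$ |
| SVM | point mass at $1$ | $t^3$ | $n^{2/3}m^{1/3}$ |
| Huberized hinge | uniform on $[1-h,1]$ | $t^2(t+h)$ | $\min\{n^{2/3}m^{1/3},\sqrt{nm/h}\}$ |
| Polygonal | uniform on $\{1+i/k\}_{i=1}^k$ | $\min\{kt^3,t^2\}$ | $\max\{(n^2m/k)^{1/3},\sqrt{nm}\}$ |
| Cantor | natural measure on a central Cantor set of dimension $d$ in $[1,2]$ | $t^{3-d}$ | $n(m/n)^{1/(3-d)}$ |

In the second, third and fifth rows, the integrand of (3) vanishes outside the $t$-neighborhood of the support. It has order $t$ on a fixed fraction of that neighborhood, whose length has order $t$, $t+h$ and $t^{1-d}$ respectively. In the fourth row the integral equals $kt^2$ for $t\le1/k$. For larger $t$ it has order $t$, because then $\nu(u,u+t]\le2t$.

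Take $m=1$. Smoothing the hinge improves the order only when $h\gg n^{-1/3}$. The polygonal loss needs order $\sqrt n$ kinks to be as stable as PLR. The Cantor losses give every exponent between $1/2$ and $2/3$.

## 5 Discussion

Among the losses covered, PLR has the smallest order of sensitivity and the SVM has the largest. This does not contradict the limiting distribution proposed by Huang and Zeng (2024), which concerns one fit.

The results give orders of expectations and do not identify limiting constants. They do not cover an intercept or losses of unbounded slope, such as the exponential loss. For the de-biased estimator we prove only a lower bound on the movement of its coordinates. Counting the test decisions that change remains open.

## Appendix

### Derivation of Proposition 1

The constants $c,C$ depend only on $K$, and $n$ is large. "With overwhelming probability" (w.o.p.) means outside an event of probability at most $e^{-n^c}$. Such events do not affect the expectations below, because $\psi\in[0,1]^n$, $\lambda\|w\|_1\le nV(0)$, and $\|A\|$ has bounded moments.

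Write $\Omega=\Sigma^{-1}$, $\|w\|_\Sigma^2=w^T\Sigma w$, and $\nu[u\pm r]=\nu[u-r,u+r]$. For a solution $(w,\psi)$ of (2) with support $S$, put
$$u=Aw,\qquad v=A^T\psi,\qquad s=|S|,\qquad \ell=\psi^Tu=\lambda\|w\|_1 .$$
Let $W(\psi)=\int_0^\psi U$. The solutions of (2) are the saddle points of $\sum_iW(\psi_i)-\psi^TAw+\lambda\|w\|_1$, with $\psi\in[0,1]^n$.

#### Step 1. Size of the solution

**Lemma 1.** *Assume (A1) and (A2). Almost surely $w$ is unique, and $\psi$ is unique if $w\neq0$. W.o.p.,*
$$\|A\|\le C,\quad \|w\|\le C\sqrt n,\quad \|w\|_1\ge cn,\quad \|\psi\|\ge c\sqrt n,\quad s\ge cn .$$

*Proof.* The saddle value is Lipschitz in $A$, hence differentiable almost everywhere. Its derivative in direction $E$ is $\min_w\max_\psi(-\psi^TEw)$, taken over the solution sets (Milgrom and Segal, 2002, Theorem 5).

Suppose that $w^0\ne0$ is a solution. Every optimal $\psi$ satisfies $\psi^TAw^0=\lambda\|w^0\|_1$. For $E=-Aw^0b^T$ the derivative is therefore $\lambda\|w^0\|_1\min_wb^Tw$. Linearity in $b$ forces $w$ to be unique. Taking $E=-bw^T$ then shows that $\psi$ is unique.

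The bound on $\|A\|$ is standard, and it makes $F$ Lipschitz with constant $C\sqrt n$. Consider
$$T_\epsilon=\{w:\|w\|\le C\sqrt p,\ \|w\|_1\le\epsilon p\}.$$
Discarding entries smaller than $\sqrt\epsilon$ shows that $T_\epsilon$ has a $2\epsilon^{3/4}\sqrt p$-net of $\sqrt\epsilon p$-sparse vectors. Its cardinality is $e^{o(1)p}$ as $\epsilon\to0$.

For a fixed $w$ of norm about $\sqrt p$, we have $\sum_i(-a_i^Tw)_+\ge cn$ with probability $1-e^{-cn}$. A union bound over the net and homogeneity give, w.o.p. for all $w$,
$$\sum_i(-a_i^Tw)_++\lambda\|w\|_1\ge c\sqrt n\,\|w\| .$$
Since $V(u)\ge(-u)_+-K$ and $F(0)\le Kn$, the solution has norm at most $C\sqrt n$.

Next fix a net point $w^1$ with support $J$. Put $u^1=Aw^1$ and $\psi^1_i=\nu(u^1_i,\infty)$. Since $P(u^1_i\le0)\ge c$, we have $\|\psi^1\|\ge c\sqrt n$ with probability $1-e^{-cn}$. Given the columns in $J$, the vector $(A^T\psi^1)_{J^c}$ is then $N(0,cI)$ plus an independent vector. With probability $1-e^{-cn}$, at least $cp$ of its entries exceed $\lambda+1$ in absolute value. Let $b$ contain the signs of these entries and be zero elsewhere. For $t,r\in(0,1)$,
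$$F(w^1+tb)-F(w^1)\le-cpt+\frac{t^2\|Ab\|^2}{r}+t\|Ab\|\Big(\sum_i\nu[u^1_i\pm r]\Big)^{1/2}.$$
If $\sigma$ is the standard deviation of $u_i^1$, then (A2) gives
$$\mathbb E\,\nu[u_i^1\pm r]\le C\min\{r/\sigma,\ \sigma+r\}\le C\sqrt r .$$
Apply Hoeffding's inequality, choose $r$ small, and then choose $t$ small. On $\{\|A\|\le C\}$ we obtain $F(w^1)\ge\min F+cn$, except with probability $e^{-cn}$. These constants do not depend on $\epsilon$. For small $\epsilon$, a union bound shows that $T_\epsilon$ contains no minimizer.

Thus $\|w\|_1\ge cn$. The last two claims follow from $\ell\le\|\psi\|\|u\|$ and $\|w\|_1\le\sqrt s\,\|w\|$. ∎

#### Step 2. Small coefficients

**Lemma 2.** *Assume (A1) and (A2). W.o.p., for all $a>0$,*
$$X_a:=\#\{j:0<|w_j|\le a\}\le C(na+\sqrt n).$$

*Proof.* Let $r=\lceil\sqrt n\rceil$. Fix distinct columns $j_1,k_1,\dots,j_r,k_r$ and signs $\sigma$ for them. Let $J$ be the remaining columns. Let $Q$ have columns $\sigma_{j_l}e_{j_l}-\sigma_{k_l}e_{k_l}$, and put $B=AQ$.

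Condition on the $2r$ chosen columns. The rows of $A_J$ then have covariance $\Sigma_0/p$, with $\Sigma_0\succeq I/K$. Projecting the noise onto the range of $B$ gives
$$A_J=A^0+B\,\Xi,\qquad \Xi=(B^TB)^{-1/2}G\,\Sigma_0^{1/2}/\sqrt p,$$
where $G$ is standard Gaussian and independent of $A^0$. Condition on $A^0$ too.

Replace $|w_j|$ by $\sigma_jw_j$ for the $2r$ chosen coordinates. A unique minimizer of $F$ with these signs is also the unique minimizer of the new convex objective. In the variable $\tilde w=w+Q\,\Xi w_J$, that objective does not involve $\Xi$. So $\tilde w$ and $w_J$ are the same for all $\Xi$ that give these signs, and
$$(\sigma_{j_l}w_{j_l})_{l\le r}=\text{constant}-\Xi w_J .$$
The bounds of Lemma 1 imply $\|B\|\le C$ and $\|w_J\|\ge c\sqrt n$. For this fixed $w_J$, the Gaussian vector $\Xi w_J$ has covariance at least $cI$. Hence these bounds, these signs and all the inequalities $|w_{j_l}|\le a$ hold together with probability at most $(Ca)^r$.

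Sum over columns and signs. The partners $k_l\in S$ can be chosen in at least $(cn)^r$ ways. So on the event of Lemma 1, the $r$th factorial moment of $X_a$ is at most $(Cna)^r$. On that event, $X_a\ge r+2Cna$ has probability at most $2^{-r}$. A union bound over $a=1/n,2/n,\dots,1$ finishes the proof. ∎

#### Step 3. The exact law for polygonal losses

In this step $\nu$ has finitely many atoms and satisfies (A2). No constant will depend on the number of atoms.

Let $M$ be the set of rows whose margin is an atom, and let $H$ be the other rows. Call the values of $u\mapsto\nu(u,\infty)$ *levels*. Almost surely,
$$s\le\#\{j:|v_j|=\lambda\}\le\#\{i:\psi_i\text{ is not a level}\}\le|M|\le s .$$
The first and third inequalities follow from (2). Failure of either of the others would make one of finitely many overdetermined linear systems solvable. Each such event annihilates a nonzero polynomial in $A$, because $\lambda$ and the atoms are nonzero. Thus equality holds throughout, and $A_{M,S}$ is square and almost surely invertible.

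The identity $\psi^Tu=\lambda\|w\|_1$ confines the solution to a hypersurface. To remove this constraint, let $\xi$ be an independent variable with density $e^{-|\xi|}/2$, and put $\omega=e^{\xi/n}w$. The *configuration* is
$$\Theta=(M,S,\psi_M,u_H,\omega_S,v_{S^c}).$$
It determines
$$u_M=U(\psi_M),\quad \psi_i=\nu(u_i,\infty)\ (i\in H),\quad v_S=\lambda\operatorname{sign}\omega_S,\quad \xi=n\log(\lambda\|\omega\|_1/\ell),$$
where $\ell=\psi^Tu$, and hence it determines $w$. Integrals over $\Theta$ mean a sum over $(M,S)$ and Lebesgue measure in the other coordinates. Let
$$\mathcal R(L)=\{\Theta:\ \|u\|^2\le Ln,\ \|\omega\|^2\le Ln,\ \ell\ge n/L,\ \|\omega\|_1\ge n/L\}.$$
By Lemma 1, $\Theta\in\mathcal R(L)$ w.o.p. for a constant $L$.

Let $P_\Theta$ be the Gaussian law of $A$ conditioned on the linear equations $Aw=u$ and $A^T\psi=v$, with $\Theta$ regarded as fixed. Put
$$\tilde u=u-\frac{\mu^Tw}{\sqrt p}\mathbf 1,\quad \tilde v=v-\frac{\mathbf 1^T\psi}{\sqrt p}\mu,\quad P^\perp=I-\frac{\psi\psi^T}{\|\psi\|^2},\quad \Pi=I-\frac{ww^T\Sigma}{\|w\|_\Sigma^2}.$$
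Under $P_\Theta$, with $G$ standard Gaussian,
$$A=A_0+\frac{P^\perp G\,\Sigma^{1/2}\Pi}{\sqrt p},\qquad A_0=\frac{\mathbf 1\mu^T}{\sqrt p}+\frac{\psi\tilde v^T}{\|\psi\|^2}+\frac{P^\perp\tilde u\,w^T\Sigma}{\|w\|_\Sigma^2}. \tag{A-1}$$
The matrix $A_0$ has rank at most three, and $\|A_0\|\le C$ on $\mathcal R(3L)$.

**Lemma 3.** *Assume (A1) and (A2), and let $\nu$ have finite support.*

*(a) For $\Theta\in\mathcal R(L)$, the conditional law of $A$ satisfies $P(\,\cdot\mid\Theta)\le n^CP_\Theta(\cdot)^{1/2}$.*

*(b) Under (A3)(i), for each fixed measurable $f$ with values in $[0,1]$, w.o.p.*
$$\sum_{i\in M}f(\psi_i)\ge cn\int_0^1f-\sqrt n,\qquad \sum_{i\in H:\,|u_i|\le K+1}f(u_i)\le C\Big(n\int_{\mathbb R} f+\sqrt n\Big).$$

*(c) W.o.p., $s\le(1-c)p$.*

*Proof.* **The density.** Fix $M$, $S$, the signs of $\omega_S$, and the kink or linear piece occupied by each row. Choose $i_0\in M$ and $j_0\in S$. Let $A'$ be $A$ without row $i_0$ and column $j_0$. The equations
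$$R_1:=e^{-\xi/n}A\omega-u=0,\qquad R_2:=A^T\psi-v=0$$
put $(A,\xi)$ in one-to-one correspondence with $(\Theta,A')$ wherever $\ell>0$ and $\det A_{M,S}\ne0$. Indeed, $\Theta$ gives $\xi$. Then $R_1$ gives column $j_0$ outside row $i_0$, and $R_2$ gives row $i_0$. The remaining equation follows from $\psi^Tu=v^Tw$.

The Jacobian of $(R_1,R_2)$ in the continuous coordinates of $\Theta$ is $e^{-s\xi/n}\det(A_{M,S})^2$ in absolute value. Its Jacobian in $\xi$ and the omitted entries is $(\ell/n)|w_{j_0}|^{n-1}\psi_{i_0}^{p-1}$. To see the latter, replace equation $i_0$ of $R_1$ by $\psi^TR_1-w^TR_2$, whose differential is $-\ell\,d\xi/n$. The rest of the system is triangular.

The linear map $A\mapsto((Aw)_{-i_0},A^T\psi,A')$ has Jacobian $|w_{j_0}|^{n-1}\psi_{i_0}^p$. The Gaussian density of its first two components at $(u_{-i_0},v)$ is a constant times $\psi_{i_0}^{-1}\|w\|_\Sigma^{1-n}\|\psi\|^{1-p}e^{-\mathcal Q}$, where
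$$\mathcal Q=\frac p2\left(\frac{\|\tilde v\|_\Omega^2}{\|\psi\|^2}+\frac{\|P^\perp\tilde u\|^2}{\|w\|_\Sigma^2}\right).$$
By the change of variables formula, the law of $A$ given $\Theta$ is $P_\Theta$ weighted by $\det(A_{M,S})^2$. The density of $\Theta$ is
$$\pi=\pi_1\,\mathbb E_\Theta\det(A_{M,S})^2,\qquad \pi_1=Z\,e^{-|\xi|-s\xi/n}\,\ell^{-1}\|w\|_\Sigma^{1-n}\|\psi\|^{1-p}e^{-\mathcal Q},$$
where $Z$ does not depend on $\Theta$.

**The determinant.** Take a $\Sigma$-orthonormal basis of $\mathbb R^S$ that starts in the direction of $w$. Take an orthonormal basis of $\mathbb R^M$ that starts in the direction of $u_M$. By (A-1),
$$\det(A_{M,S})^2\overset{d}{=}\det\Sigma_{SS}\,\frac{\|u_M\|^2}{\|w\|_\Sigma^2}\,p^{1-s}\kappa^2\det(G_{s-1}+E)^2 .$$
Here $G_k$ is a $k\times k$ standard Gaussian matrix, and on $\mathcal R(3L)$
$$1\ge\kappa^2=\frac{\|\psi_H\|^2+(\psi_M^Tu_M)^2/\|u_M\|^2}{\|\psi\|^2}\ge\frac{\ell^2}{\|\psi\|^2\|u\|^2}\ge c .$$
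The fixed matrix $E$ has rank at most three and norm at most $C\sqrt n$.

We may take $E$ diagonal. Then $\det(G_{s-1}+E)$ is a combination of at most eight mutually orthogonal principal minors, and $\det G_{s-1}$ has coefficient one. Recall that $\mathbb E(\det G_k)^2=k!$ and $\mathbb E(\det G_k)^4=k!(k+2)!/2$. So the second moment of $\det(G_{s-1}+E)$ is at least $(s-1)!$, and its fourth moment is at most $n^C((s-1)!)^2$. Cauchy–Schwarz gives (a).

With $\pi_0=\pi_1(s-1)!\,p^{1-s}\det\Sigma_{SS}$, the same bounds give
$$n^{-C}\|u_M\|^2\pi_0\le\pi\le n^C\pi_0\qquad\text{on }\mathcal R(3L). \tag{A-2}$$

**Local changes.** On $\mathcal R(3L)$, the formula for $\pi_1$ shows that $\log\pi_1$ is a $C$-Lipschitz function of
$$s,\ \ \mathbf 1^T\psi,\ \ \|\psi\|^2,\ \ \mathbf 1^Tu,\ \ \|u\|^2,\ \ \ell,\ \ \|\omega\|_1,\ \ \|\omega\|_\Sigma^2,\ \ \sqrt p\,\mu^T\omega,\ \ \|\tilde v\|_\Omega^2 . \tag{A-3}$$
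Changing the coordinate of one row, with its margin bounded before and after, therefore changes $\pi_0$ by a bounded factor.

By (A2), the weights $\psi$ with $1/(2K)<|U(\psi)|\le4K$ have measure at least $1/4$. If $\|u_M\|\le1/(2K)$, move the first row of $M$ to such a weight. Together with (A-2), this proves
$$\int_{\mathcal R(2L)}\pi_0\le n^C. \tag{A-4}$$

**Proof of (b).** Take a block of $\lfloor\epsilon n\rfloor$ rows of $M$, for a small constant $\epsilon$, and fix all other coordinates. If the resulting box meets $\mathcal R(L)$, it lies in $\mathcal R(2L)$. Normalize $\pi_0$ on this box. Each coordinate then has conditional density between $c$ and $C$, given the others and hence also given the preceding ones. The exponential Markov inequality gives the first bound, except with probability $e^{-\sqrt n}$. Integrate over the fixed coordinates and use (A-2) and (A-4).

For the second bound, also fix the set of rows of $H$ with $|u_i|\le K+1$. Split it into a bounded number of blocks of size at most $\epsilon n$, and argue in the same way.

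**Proof of (c).** Let $k=\lceil\epsilon p\rceil$ and $\mathcal N=\{\Theta\in\mathcal R(L):p-s\le k\}$. On $\mathcal N$, at least half of the rows of $M$ have $|u_i|\le C$. At least half of the columns of $S$ have
$$|\omega_j|+|(\Sigma\omega)_j|+\sqrt p\,|\mu_j|+|(\Omega\tilde v)_j|\le C .$$
Remove $k$ such rows from $M$ and $k$ such columns from $S$. Give them arbitrary new coordinates $u_i\in[0,1]$ and $v_j\in(-\lambda,\lambda)$.

Each quantity in (A-3) changes by $O(k)$. So for small $\epsilon$ the new configuration lies in $\mathcal R(2L)$, and $\pi_0$ changes by a factor at most $C^k$. There are at least $(p/4k)^{2k}$ choices of rows and columns. From the new configuration, they can be recovered in at most $\binom{2k}k\binom nk$ ways, and their old coordinates lie in a set of volume $C^k$. Counting in both directions gives
$$\int_{\mathcal N}\pi_0\le(C\epsilon)^k\int_{\mathcal R(2L)}\pi_0 .$$
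For small $\epsilon$, (A-2) and (A-4) give (c). ∎

#### Step 4. The cost of changing the weights

From now on $(w,\psi)$ is the fit without $D$, and $(w',\psi')$ is the full fit. Both $u=Aw$ and $u'=Aw'$ have $n$ entries. Put $\eta=\psi'-\psi$.

For any loss, $\langle w'-w,v'-v\rangle=\langle\eta,u'-u\rangle$. Convexity of $V$ gives
$$\sum_j(w_j'-w_j)(v'_j-v_j)+\sum_{i\notin D}\eta_i(u_i-u_i')=\sum_{i\in D}\psi_i'(u_i'-u_i)\le\mathcal E, \tag{A-5}$$
where $\mathcal E=\sum_{i\in D}V(u_i)$. Every term on the left is nonnegative. Since $w$ is independent of the rows in $D$, we have $\mathbb E\,\mathcal E^2\le Cm^2$.

Let $B_i(x)=W(\psi_i)+u_ix-W(\psi_i+x)\ge0$. For vectors $\theta$ with $\psi+\theta\in[0,1]^n$, define the convex function
$$\mathcal H(\theta)=\sum_{i\notin D}B_i(\theta_i)+\sum_j|w_j|\,|(A^T\theta)_j| .$$
Then $\mathcal H(0)=0$. Comparing term by term with (A-5) gives $\mathcal H(\eta)\le\mathcal E$.

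Decompose $\theta=\beta\psi+z$ with $z=P^\perp\theta$. For $\theta=\eta$ we have $|\beta\ell+u^Tz|=|w^TA^T\eta|\le\mathcal E$. So w.o.p.
$$|\beta|\le C_1\big(\|z\|/\sqrt n+\mathcal E/n\big). \tag{A-6}$$
Let $\mathcal T_t$ be the set of $\theta$ with $\psi+\theta\in[0,1]^n$, $\|z\|\le t\sqrt n$ and $|\beta|\le2C_1t$.

**Lemma 4.** *Assume (A1), (A2) and (A3)(i), let $\nu$ have finite support, and let $m\le n/2$. Fix $q>0$ and $t\in(0,1]$ with $qt\le c$. W.o.p., for all $\theta\in\mathcal T_t$,*
$$\mathcal H(\theta)\ge\frac q4\|\theta_D\|^2+\Big(c\,\mathbf 1\{\|z\|=t\sqrt n\}-Cq\Big)\,nt\,N(qt,t)-Cqt^2(m+n^{0.6}). \tag{A-7}$$
*The constants do not depend on $q$ or $t$.*

*Proof.* Condition on the configuration of the reduced fit and on $u_D$. We may assume the conclusions of Lemmas 1, 2 and 3(b) that concern these variables. By Lemma 3(a), it suffices to prove the claim w.o.p. under (A-1), now written for all $n$ rows. Note that
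$$\sum_j|w_j||(A^T\theta)_j|=\max_{\delta:\,|\delta_j|\le|w_j|}\theta^TA\delta .$$

We use Gordon's inequality in the following form (Gordon, 1985; Thrampoulidis et al., 2015; Miolane and Montanari, 2021). Let $\theta,\delta$ range over compact sets, let $z(\theta)$, $e(\delta)$ and $\varphi(\theta,\delta)$ be continuous, and let $g,h$ be independent standard Gaussian vectors. Then
$$P\Big(\min_\theta\max_\delta\{z^TGe+\varphi\}<0\Big)\le2P\Big(\min_\theta\max_\delta\{\|z\|g^Te-\|e\|h^Tz+\varphi\}\le0\Big).$$
Apply it to $\mathcal T_t$, and again to the subset where $\|z\|=t\sqrt n$. It remains to find, for each $\theta$, an admissible $\delta$ for which
$$\sum_{i\notin D}B_i(\theta_i)+\theta^TA_0\delta+\frac{\|z\|\,g^T\Sigma^{1/2}\Pi\delta-\|\Pi\delta\|_\Sigma\,h^Tz}{\sqrt p} \tag{A-8}$$
exceeds the right side of (A-7). All estimates below hold w.o.p. in $(g,h)$, uniformly in $\theta$.

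**Choice of $\delta$.** Let $d^0=\Sigma_{SS}^{-1}(\Sigma^{1/2}g)_S$, extended by zeros. Then $\|d^0\|^2_\Sigma\sim\chi^2_s$. Put $a=4qt\sqrt{np}/s$, and obtain $d$ by clipping $d_j^0$ to $[-|w_j|/a,|w_j|/a]$. Lemma 2 gives
$$\mathbb E\|d^0-d\|^2\le C\sum_{j\in S}e^{-cw_j^2/a^2}\le C(nqt+\sqrt n).$$
Gaussian concentration, and the fact that $I-\Pi$ has rank one, give $\|d^0-\Pi d\|_\Sigma^2\le C(nqt+\sqrt n)$. Put
$$\gamma=\frac{g^T\Sigma^{1/2}\Pi d}{\|\Pi d\|_\Sigma}=\frac{(d^0)^T\Sigma\,\Pi d}{\|\Pi d\|_\Sigma}.$$
As $qt$ is small, both $\gamma$ and $\|\Pi d\|_\Sigma$ lie in $[\sqrt s/2,2\sqrt s]$. Moreover,
$$\gamma^2\ge\|d^0\|_\Sigma^2-\|d^0-\Pi d\|_\Sigma^2\ge s-C(nqt+n^{0.6}). \tag{A-9}$$

Set $\tau=\|z\|/\gamma$ and $\delta=q\tau\sqrt p\,d/\|\Pi d\|_\Sigma$. Then $|\delta_j|\le a|d_j|\le|w_j|$, so $\delta$ is admissible.

The vector $d$ is an odd Lipschitz function of $g$, and $A_0$ has bounded rank and norm. Hence $\|A_0d\|\le n^{0.1}$ and $|\theta^TA_0\delta|\le Cqt^2n^{0.6}$. With $b=\beta\psi+\tau h$, the last term of (A-8) equals
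$$q\|z\|^2-q\tau h^Tz=\frac q2\|\theta-b\|^2+\frac q2\tau^2(\gamma^2-\|h\|^2).$$
We have $|b_i|\le tL_i$, where $L_i=\lceil C(1+|h_i|)\rceil$. We now treat the three kinds of rows.

**Rows in $D$.** Here $b_i=\tau h_i$, and
$$\frac q2\|\theta_D-\tau h_D\|^2-\frac q2\tau^2\|h_D\|^2\ge\frac q4\|\theta_D\|^2-Cqt^2(m+n^{0.6}).$$

**Rows in $H$.** The slope of $B_i(x)$ has absolute value at least $q|b_i|$ once $|x|>\nu[u_i\pm q|b_i|]$. Consequently
$$B_i(\theta_i)+\frac q2(\theta_i-b_i)^2\ge\frac q2b_i^2-\Lambda_i,\qquad \Lambda_i=qtL_i\min\{\nu[u_i\pm qtL_i],\,tL_i\}.$$
Projecting away from $\psi_H$ gives $\|b_H\|^2\ge\tau^2(\|h_H\|^2-n^{0.6})$.

If $|u_i|>K+1$, then $\Lambda_i\ne0$ requires $qtL_i\ge1$. So $\Lambda_i\le q^2t^3L_i^3$, and these rows contribute at most $Cnq^2t^3$.

For the other rows, $\mathbb E_h\Lambda_i=qt^2f(u_i)$ for a fixed function $f\le C$. Subadditivity of $N$ gives
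$$\int f=\frac{\mathbb E\,[L_1N(2qtL_1,tL_1)]}{t}\le\frac{C\,N(qt,t)}t .$$
Apply Lemma 3(b), and then Chernoff's bound after truncating at $L_i^2\le n^{0.1}$. Since $qt^2\le N(qt,t)$, we get
$$\sum_{i\in H}\Lambda_i\le Cq\,nt\,N(qt,t)+Cqt^2n^{0.6}.$$

**Rows in $M$.** The terms $B_i(\theta_i)+\frac q2(\theta_i-b_i)^2$ are nonnegative. Suppose that $\|z\|=t\sqrt n$. Then $\tau\ge ct$, so $b_i\ge2t$ whenever $h_i\ge C$. For such a row, the two cases $\theta_i\le3t/2$ and $\theta_i>3t/2$ give
$$B_i(\theta_i)+\frac q2(\theta_i-b_i)^2\ge\frac t8\min\{U(\psi_i)-U(\psi_i+t),\,qt\}.$$
By (6), Lemma 3(b) and Chernoff's bound, these terms sum to at least $c\,nt\,N(qt,t)-qt^2n^{0.6}$.

**The remainder.** What is left is $\frac q2\tau^2(\gamma^2-\|h_M\|^2-n^{0.6})$. Its leading terms cancel because $|M|=s$. By (A-9) it is at least $-Cqt^2(nqt+n^{0.6})$. Adding the contributions proves (A-7). ∎

#### Step 5. Change of the weights

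**Lemma 5.** *Under the conditions of Proposition 1,*
$$\mathbb E\|\eta\|^2\le Cn\rho^2,\qquad P\big(\|P^\perp\eta\|\ge c\sqrt n\,\rho\big)\ge c,$$
*and $s\le(1-c)p$ w.o.p.*

*Proof.* Exchangeability and Lemma 1 give $\mathbb E\|\eta_D\|^2\ge cm$, while $\|\eta_D\|^2\le m$. So there are constants $c_2,C_2$ for which the event
$$\|\eta_D\|^2\ge c_2m,\qquad\mathcal E\le C_2m \tag{A-10}$$
has probability at least $c$. By (7), $\rho^2n^{0.6}\le mn^{-1/15}$, $m/n\le\rho^2$, and $\rho$ is small when $c_0$ is small. Put $r=\|P^\perp\eta\|/\sqrt n$.

First let $\nu$ have finite support and satisfy (A3)(i).

*Upper bound.* Use Lemma 4 with $t=\rho$ and $q=1/k$, where $k$ is a large fixed integer. Subadditivity gives $n\rho N(q\rho,\rho)\ge qm$. Hence $\mathcal H\ge cm$ on the part of $\mathcal T_\rho$ where $\|z\|=\rho\sqrt n$.

If $r\ge\max\{\rho,\mathcal E/n\}$, then $(\rho/r)\eta$ lies in that part, by (A-6). Convexity gives $cm\le\rho\,\mathcal E/r$. In all cases, w.o.p.,
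$$\|\eta\|\le C\sqrt n\,\rho\,(1+\mathcal E/m).$$
This proves the first claim.

*Lower bound.* Use Lemma 4 with an integer $q\ge8C_2/c_2$ and $t=\epsilon\rho$. The negative terms in (A-7) total at most $Cq^2\epsilon m$. Fix $\epsilon$ so that this is less than $C_2m$.

Suppose that (A-10) holds and $r\le\epsilon\rho$. For small $c_0$ we have $\mathcal E/n\le C_2\rho^2\le t$, so $\eta\in\mathcal T_t$. Then (A-7) gives $\mathcal H(\eta)>C_2m\ge\mathcal E$, a contradiction. This proves the second claim.

*General losses.* For $T\sim\nu$, let $\nu_k$ be the law of $\operatorname{sign}(T)\min\{\lceil k|T|\rceil/k,\,k\}$. It satisfies (A2) with $2K$ in place of $K$, and likewise (A3)(i) if $\nu$ does. The corresponding functions $V$, $W$ and $\Gamma$ converge uniformly as $k\to\infty$. For fixed $n$, the solutions converge whenever the limiting ones are unique.

Our constants do not depend on $k$, so both claims pass to the limit under (A3)(i). The support size is lower semicontinuous. Thus Lemma 3(c) passes to the limit for every loss satisfying (A2).

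Under (A3)(ii), $\Gamma(t)\ge t^2/K$, so $n\rho^2$ has order $m$. Also $\eta_i^2\le K\eta_i(u_i-u_i')$ for $i\notin D$. Thus (A-5) gives $\|\eta\|^2\le m+K\mathcal E$. Finally, $\|P^\perp\eta\|\ge\|\eta_D\|$ because $\psi_D=0$, and (A-10) applies. ∎

This proves (5).

#### Step 6. Change of the selected set

Let $\psi^{(j)}$ and $\psi'^{(j)}$ be the weights of the two fits when column $A_j$ is omitted. Put
$$\eta^{(j)}=\psi'^{(j)}-\psi^{(j)},\qquad X=A_j^T\psi^{(j)},\qquad Y=A_j^T\psi'^{(j)},\qquad I=[-\lambda,\lambda].$$
By (2) and uniqueness, $j\notin S$ exactly when $X\in I$. In that case $\psi=\psi^{(j)}$ and $v_j=X$. The same holds for $S'$ and $Y$. The model without column $j$ satisfies (A1) with $2K$, so the preceding lemmas apply to it.

Let $\mathcal F_j$ be generated by the other columns. Given $\mathcal F_j$, the column $A_j$ is $N(\bar A_j,I_n/(p\Omega_{jj}))$, where
$$\bar A=A-(A-\mathbf 1\mu^T/\sqrt p)\,\Omega\operatorname{diag}(\Omega)^{-1}.$$
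W.o.p. $\|\bar A\|\le C$. Conditionally on $\mathcal F_j$, the pair $(X,Y)$ is Gaussian. The mean of $X$ is $b_j=\bar A_j^T\psi^{(j)}$, and w.o.p. its variance lies in $[c,C]$. Write
$$Y=(1+\kappa_j)X+Z_j,$$
with $Z_j$ conditionally independent of $X$. Then $|\kappa_j|\le C\|\eta^{(j)}\|/\sqrt n$ w.o.p.

**Upper bound.** Let $f_*$ be the maximum of the conditional density of $X$ on $I$, and let $\varpi=1/(1+|b_j|)$. Then $P(X\in I\mid\mathcal F_j)\le Cf_*\varpi$. There is an interval $I_0\subset I$ of length $c\varpi$, at distance at least $c\varpi$ from $\pm\lambda$, on which the density is at least $cf_*$.

Fix $Z_j$ and any $x\in I_0$. On $\{X\in I\}$ we have $|Y-X|\le|\kappa_jx+Z_j|+2\lambda|\kappa_j|$. Hence
$$P(X\in I,\ Y\notin I\mid\mathcal F_j,Z_j)\le Cf_*\min\{\varpi,\ |\kappa_jx+Z_j|+|\kappa_j|\}.$$
On $\{X\in I\}$ we also have $|v_j'-v_j|\ge\min\{|Y-X|,\lambda-|X|\}$ and $b_j=(\bar A^T\psi)_j$. Averaging the last display over $x\in I_0$ gives, up to a negligible error,
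$$P(j\in S'\setminus S)\le C\,\mathbb E\Big[\big(1+|(\bar A^T\psi)_j|\big)\big(|v_j'-v_j|+\|\eta^{(j)}\|/\sqrt n\big)\Big].$$
Sum over $j$, and use $v'-v=A^T\eta$, Cauchy–Schwarz and Lemma 5. This gives $\mathbb E|S'\setminus S|\le Cp\rho$. Exchanging the two fits bounds $\mathbb E|S\setminus S'|$ in the same way.

**Lower bound.** Let $r_j$ be the conditional standard deviation of $Z_j$. If $j\notin S\cup S'$, then $r_j=\|P^\perp\eta\|/\sqrt{p\Omega_{jj}}$. Define the $\mathcal F_j$-measurable event
$$\mathcal G_j=\{|b_j|\le C,\ \operatorname{Var}(X\mid\mathcal F_j)\ge c,\ r_j\ge c\rho\}.$$
By Lemma 5 and the upper bound, at least $cp$ columns lie outside $S\cup S'$, except with probability $C\rho$. For large $C$, at least half of them satisfy $|(\bar A^T\psi)_j|\le C$. Taking $c_0$ small and using Lemma 5 again,
$$\sum_jP(\mathcal G_j,\ j\notin S\cup S')\ge cp . \tag{A-11}$$

Work on $\mathcal G_j$, and let $0<x\le c\rho$ with $c$ small. The laws of $Y$ given $X=\lambda-x$ and given $X=\lambda+x$ are within $Cx/r_j\le1/2$ in total variation. Therefore
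$$P(Y\notin I\mid\mathcal F_j,X=\lambda-x)+P(Y\in I\mid\mathcal F_j,X=\lambda+x)\ge\tfrac12 .$$
The density of $X$ near $\lambda$ is at least $c$. Integrating over $x$ gives $P(j\in S\triangle S'\mid\mathcal F_j)\ge c\rho$ on $\mathcal G_j$. With (A-11), this proves (4). ∎

### Derivation of Corollary 1

If $j\notin S\cup S'$, then $\zeta(\bar w_j-\bar w_{-D,j})=(\Omega A^T\eta^{(j)})_j$. Given $\mathcal F_j$, the right side is Gaussian with standard deviation at least $cr_j$. On $\mathcal G_j$, it lies in $[-\epsilon\rho,\epsilon\rho]$ with conditional probability at most $C\epsilon$. Subtract $C\epsilon p$ from (A-11) and take $\epsilon$ small. ∎

### Derivation of Corollary 2

The bounds follow from (4) and (7). Under (A3)(ii), $\Gamma(t)$ has order $t^2$. Under (A3)(i), let $\nu_{\rm ac}'$ be the density of the absolutely continuous part of $\nu$. Lebesgue's differentiation theorem and bounded convergence give
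$$\frac{\Gamma(t)}{t^2}=\int\min\Big\{\frac{\nu(u,u+t]}t,1\Big\}du\ \longrightarrow\ \int\min\{\nu'_{\rm ac}(u),1\}\,du\qquad(t\to0).$$
The limit is zero exactly when $\nu$ is singular. Since $\rho^2/(m/n)=\rho^2/\Gamma(\rho)$, both claims follow. ∎
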